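# CORRECT FOR THE CLIP: THE SHARP NOISE COST OF SHARED RELEASE SPACES IN CLIENT-LEVEL DIFFERENTIALLY PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a shared sparse release, the server samples $L$ public blocks, and clients send clipped updates on those blocks. Dividing by inclusion probabilities removes bias before clipping, and the mean squared error then depends on the sampler only through its marginals. We ask what holds after clipping. Which updates can be sent without bias, and how much noise can a better joint sampling law save? We determine the minimax clipping radius for unbiased release at every block budget $L$. Ordered dependent rounding attains it when clients divide by post-clipping marginals. This design reproduces the expected update of every shared $L$-block release with at most $\kappa^2=1.6727\ldots$ times its noise energy, where $1/\kappa=\mathbb E\sqrt{\operatorname{Poi}(1)}$. No rounding rule has a smaller constant. A convex program gives an unbiased release within the same factor of the least possible noise, and any better factor is NP-hard. In contrast, unbiased inverse marginal correction can need $\Omega(L)$ times more noise. A dense release always matches the expected update of a sparse one at equal noise.

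## 1 INTRODUCTION

Client-level differential privacy (DP) in federated learning rests on bounding each client's message and adding Gaussian noise to the sum (McMahan et al., 2018). The bound has two effects. It sets the noise scale, and it limits the updates a client can convey on average. Restricting the release to a few blocks changes both.

Three tools control this tradeoff. **Shared supports** confine all clients to the same coordinates (Hu et al., 2024). **Inverse probability weights** undo the bias of random selection (Horvitz & Thompson, 1952; Wangni et al., 2018). **Nonuniform allocation** fits the noise to the scale of each coordinate (Aumüller et al., 2023). FedEASE (Anonymous, 2027) combines these ideas. It computes block marginals from released history, draws exactly $L$ blocks by dependent rounding, divides by the marginals, and clips.

Its analysis raises three questions. First, unbiasedness is proved before clipping, so a clipping term remains in the convergence bound. Is that term forced by the radius, or by the correction rule? Second, the support variance ignores the joint law of the blocks, whereas clipping depends on which blocks appear together. Could another sampler do much better? Third, noise is compared across dimensions at a fixed radius. What does sparsity save when the expected update is held fixed?

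We answer all three. The guiding rule is to *correct for the clip*: divide each block by the expected fraction of it that survives both selection and clipping.

Our contributions are the following:

• We give an explicit radius at which an update can be released with zero bias. It is minimax over all samplers and encoders, for every $L$. An exactly unbiased message within a factor $1+\varepsilon$ of this radius is computable in expected polynomial time.

• We show that ordered dependent rounding simulates every shared sparse release, biased or not, with at most $1.6728$ times its noise. The sharp factor is found for each $L$. A dense release simulates it with factor one.

• We prove that $\kappa^2$ is the exact polynomial-time approximation threshold for the least noise of an unbiased release.

• We remove the clipping term from the FedEASE convergence bound whenever updates meet the radius condition. The added variance is at most the energy of one corrected block.

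## 2 Related Work

### 2.1 Sparse and Unbiased Private Release

Hidden, independent client supports amplify privacy (Chen et al., 2023; Asi et al., 2025). Our supports are shared and public. Nikolov & Tang (2024) study optimal Gaussian noise for dense unbiased mean estimation. In local DP, a scalar factor can debias a normalized or clipped message (Duchi et al., 2018; Zhao et al., 2026). Error feedback offsets clipping over time by carrying state (Elesedy & Hutter, 2023). These results do not give the radius needed for one unbiased message on a prescribed random support.

### 2.2 Sampling with Prescribed Marginals

Dependent rounding, or pivotal sampling, is due to Deville & Tillé (1998) and Srinivasan (2001). Brändén & Jonasson (2012) establish its strong negative dependence. Aronow & Lopatto (2026) find minimax unbiased estimators under squared loss. For independent selectors, Johnson & Schechtman (1989) determine the expected norm of a sampled vector up to universal constants. We need the sharp constant under a fixed sample size.

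### 2.3 Correlation Gaps and Concave Coverage

Our encoders are a Euclidean analogue of contention resolution, and we use its duality with correlation gaps (Chekuri et al., 2014). The general submodular gap $1-1/e$ (Agrawal et al., 2010) would give a simulation factor of $(e/(e-1))^2\approx2.503$.

The closest work is Barman et al. (2021). They prove that $\mathbb E\sqrt{\operatorname{Poi}(1)}$ is the tight ratio for choosing one set to maximize a sum of square roots of coverage counts. Husić et al. (2022) interpret such ratios as correlation gap bounds. Both treat unit contributions to each count, whereas unbiased release requires an inequality for arbitrary block weights. Our reduction follows the coverage reductions of Feige (1998) and Barman et al. It must also produce a partition into good supports, and remain sound when the server chooses weights after the support.

## 3 Preliminaries

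### 3.1 Shared Releases

Partition $\mathbb R^d$ into $B$ public blocks of sizes $m_b$. Write $x_b$ for block $b$ of $x$, and $x_S$ for $x$ with the blocks outside $S$ set to zero. Let $\operatorname{Clip}_C(x)=x/\max\{1,\|x\|/C\}$. Norms are Euclidean, and $0/0=0$.

**Definition 3.1 (Shared Release).** Independently of the current updates, the server publicly draws a set $S$ of exactly $L$ blocks and weights $a\in[0,\infty)^B$ that vanish outside $S$. A client with update $x$ sends $f(x)$ with $\|f(x)\|\le1$. The message may depend on the public draw and on private coins. For updates $c_1,\dots,c_K$, the release is

$$\widetilde y=a\circ\Big(\frac1K\sum_{i=1}^Kf(c_i)+z\Big),\qquad z\sim\mathcal N\big(0,(2\sigma/K)^2I\big),\tag{1}$$

where $a\circ$ multiplies block $b$ by $a_b$. Its marginals, noise profile, mean map, and noise energy are

$$\pi_b=\Pr(b\in S),\quad w_b=\mathbb Ea_b^2,\quad \mu(x)=\mathbb E[a\circ f(x)],\quad \mathcal E=\sum_bm_bw_b<\infty.\tag{2}$$

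The expected squared norm of the added noise is $(2\sigma/K)^2\mathcal E$. Blocks with $\pi_b=0$ are discarded.

A release is *isotropic* with radius $C$ if $a=C\mathbf 1_S$. It is *dense* if $L=B$ and $a$ is deterministic. One round of FedEASE is the isotropic release

$$Cf(x)=\operatorname{Clip}_C(\Pi^{-1}x_S),\tag{3}$$

where $\Pi^{-1}$ divides block $b$ by $\pi_b$.

### 3.2 Ordered Dependent Rounding

Let $\pi\in(0,1]^B$ sum to $L$. Take the two fractional entries of lowest index. Move mass between them until one becomes $0$ or $1$, choosing the direction at random so that both means are preserved. Repeat until all entries are integral, and let $S$ index the ones. This is the FedEASE sampler with its pair order fixed. We call it *ordered rounding*.

### 3.3 Threat Model

We keep the FedEASE threat model. The observer sees supports, weights, and noisy aggregates. Given the public draw, the average in Eq. (1) has replacement sensitivity at most $2/K$. Every release with multiplier $\sigma$ therefore satisfies the same subsampled Gaussian accounting. Our single-round statements hold conditionally on any released history, so they cover adaptive allocation.

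## 4 Method

### 4.1 Unbiased Radius

An *encoder for $x$ of radius $C$* is a random vector $F$ supported on $S$, with $\|F\|\le C$ and $\mathbb EF=x$. For $x\ne0$, define

$$V(x)^2=\sum_b\frac{\|x_b\|^2}{\pi_b},\qquad M(x)=\max_b\frac{\|x_b\|}{\pi_b},\qquad \lambda(x)=\frac{V(x)^2}{M(x)^2}\in(0,L].\tag{4}$$

Here $V^2$ is the expected energy of $\Pi^{-1}x_S$, and $M^2$ is the largest energy of one corrected block. Our radius is

$$R(x)=\frac{M(x)}{\psi_L(\lambda(x))},\qquad \psi_L(\lambda)=\frac{\mathbb E\sqrt{\operatorname{Bin}(L,\lambda/L)}}{\lambda}=\mathbb E\frac1{\sqrt{1+\operatorname{Bin}(L-1,\lambda/L)}},\tag{5}$$

with $R(0)=0$. The two forms of $\psi_L$ agree because $j\binom Lj=L\binom{L-1}{j-1}$. Set

$$\kappa_L=\frac1{\psi_L(1)},\qquad \kappa=\lim_{L\to\infty}\kappa_L=\Big(e^{-1}\sum_{j\ge1}\frac{\sqrt j}{j!}\Big)^{-1}=1.2933\ldots$$

For example, $\kappa_1^2=1$ and $\kappa_2^2\approx1.373$.

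### 4.2 Clip Aware Correction

The client sends $F=\operatorname{Clip}_C(\theta_S)$, where $\theta$ solves

$$\theta_b=\frac{x_b}{\mathbb E\big[\mathbf 1\{b\in S\}/\max\{1,\|\theta_S\|/C\}\big]},\qquad b=1,\dots,B.\tag{6}$$

The denominator is the post-clipping marginal of block $b$. It equals $\pi_b$ when clipping never acts, which recovers Eq. (3). The rule needs no state across rounds and no further release. Appendix A gives an implementation that avoids solving Eq. (6) exactly.

### 4.3 Noise Minimizing Allocation

Let $\mathcal X$ be a public finite set of possible updates, and put $\rho_b=\max_{x\in\mathcal X}\|x_b\|$. The server solves the convex program

$$\Lambda_L=\min_{w\ge0}\sum_bm_bw_b\quad\text{s.t.}\quad\max_{x\in\mathcal X}\sum_b\frac{\|x_b\|^2}{w_b}\le1,\qquad\sum_b\frac{\rho_b^2}{w_b}\le L.\tag{7}$$

The first constraint gives $\rho_b^2/w_b\le1$. The server can thus choose marginals $\pi_b\in[\rho_b^2/w_b,1]$ summing to $L$. It draws $S$ by ordered rounding and sets $a_b=\kappa_L\sqrt{w_b/\pi_b}$ on $S$. Clients encode the rescaled update $(x_b\sqrt{\pi_b/w_b})_b$ at radius $\kappa_L$ and divide by $\kappa_L$.

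## 5 Theoretical Analysis

### 5.1 Unbiased Radius Guarantee

Equation (3) is unbiased only if its radius covers the worst support. A clip aware encoder needs little more than the typical support.

**Theorem 5.1 (Minimax Unbiased Radius).**

*(i) Under any sampler with marginals $\pi$, every encoder for $x$ has radius at least $\max\{V,M\}$.*

*(ii) Under ordered rounding, $x$ has an encoder of radius $R(x)$. Moreover, $\kappa_L\le\kappa$ and*

$$R\le\kappa_L\max\{V,M\},\qquad R^2\le(1-1/L)V^2+M^2.\tag{8}$$

*For $C>R(x)$, Eq. (6) has a solution. The resulting $F$ minimizes $\mathbb E\|F\|^2$ among encoders for $x$ of radius $C$.*

*(iii) Fix $L$, $M>0$, and $\lambda\in(0,L]$. Let $\pi_b=L/B$ and $B\to\infty$. For any samplers with these marginals, there are updates with $M(x)=M$ and $\lambda(x)\to\lambda$ whose encoders all have radius at least $R(x)-o(1)$.*

Thus Eq. (5) is sharp along its entire curve. Appendix B.3 contains the proof.

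**Proposition 5.2 (Exact Computation).** *Under ordered rounding, let $C\ge R(x)$ and $0<\varepsilon\le1$. Algorithm 1 is an encoder for $x$ of radius $(1+\varepsilon)C$. Its expected number of arithmetic and sampling operations is polynomial in $d$, $1/\varepsilon$, and $1/\min_b\pi_b$.*

See Appendix B.4.

### 5.2 Sampler Optimality Guarantee

A competing release may correlate its blocks arbitrarily, adapt its weights to the support, and use any encoder. Together these freedoms are worth a fixed constant.

**Theorem 5.3 (Simulation of Shared Releases).** *Consider any shared release with marginals $\pi$, noise profile $w$, and mean map $\mu$.*

*(i) Some dense release has the same $\mu$ and $w$. For every cohort, its covariance is no larger in the semidefinite order.*

*(ii) Some release using ordered rounding has the same $\pi$ and $\mu$, and noise profile $\kappa_L^2w$. It is isotropic if the original is.*

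*(iii) For every $L$, no rule that maps marginals to a law on $L$-sets satisfies (ii) with a smaller constant, even for total noise energy.*

Part (i) follows from Cauchy–Schwarz. It shows that a shared support saves communication but cannot save noise at a fixed expected update. Parts (ii) and (iii) measure the exact worst-case value of the joint sampling law. Appendix B.5 contains the proof.

### 5.3 Noise Optimality Guarantee

Let $\mathrm{OPT}_L$ be the infimum of $\mathcal E$ over shared $L$-block releases with $\mu(x)=x$ on $\mathcal X$. The sampler may now be tailored to $\mathcal X$.

**Theorem 5.4 (Exact Approximation Threshold).**

*(i) We have $\Lambda_L\le\mathrm{OPT}_L\le\kappa_L^2\Lambda_L$. With $H=\sum_b\sqrt{m_b}\,\rho_b$,*

$$\max\{\mathrm{OPT}_B,\;H^2/L\}\le\mathrm{OPT}_L\le\kappa_L^2\big(\mathrm{OPT}_B+H^2/L\big).\tag{9}$$

*For every $\varepsilon>0$, an unbiased release with $\mathcal E\le(\kappa_L^2+\varepsilon)\mathrm{OPT}_L$ can be found in polynomial time and run in expected polynomial time.*

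*(ii) For every $\varepsilon\in(0,\kappa^2-1)$, the following cases are NP-hard to distinguish, given $\mathcal X\subseteq\{0,1\}^B$ and integers $L,t$. In the first, an isotropic release of the form (3) is unbiased on $\mathcal X$ with $\mathcal E=Lt^2$. In the second, $\mathrm{OPT}_L\ge(\kappa^2-\varepsilon)Lt^2$.*

Unless P = NP, no efficient design method has a better approximation ratio than the method of Section 4.3. Equation (9) also locates the useful block budget. Noise stays within a constant of the dense optimum for $L\ge H^2/\mathrm{OPT}_B$, and grows as $1/L$ below it. Appendix B.6 contains the proof.

The correction rule can matter much more than the sampler.

**Proposition 5.5 (Cost of Inverse Marginal Correction).** *Let $d=B=L^2$, and let $\mathcal X$ contain all binary vectors with $L$ ones. For any marginals and sampler, Eq. (3) is unbiased on $\mathcal X$ only if $\mathcal E\ge L^4$. An unbiased isotropic release with ordered rounding has $\mathcal E=\kappa_L^2L^3$.*

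This separation concerns exact unbiasedness. We do not claim the same gap when a small bias is tolerated. See Appendix B.7.

### 5.4 Convergence Analysis

Run FedEASE with ordered rounding and change the client step as follows. The client forms $\widehat c_i=c_i/\max\{1,R(c_i)/C_t\}$. It then sends the encoder for $\widehat c_i$ of radius $C_t$ with least second moment. Write $\widehat c=K^{-1}\sum_i\widehat c_i$.

**Corollary 5.6 (Convergence with Clip Aware Correction).** *Under its original assumptions and step sizes, Theorem 5.3 of Anonymous (2027) holds with clipping and support errors*

$$\Gamma_t=\frac1K\sum_i\|c_i-\widehat c_i\|,\qquad \Phi_t^2\le\mathbb E_t\Big[\sum_b\Big(\frac1{\pi_b}-1\Big)\|\widehat c_b\|^2+\frac1K\sum_iM(\widehat c_i)^2\Big],\tag{10}$$

*where $\mathbb E_t$ conditions on the released history. In particular, $\Gamma_t=0$ if $V(c_i)^2+M(c_i)^2\le C_t^2$ for all participants.*

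The privacy guarantee and Gaussian term are unchanged. Appendix B.8 contains the proof.

## 6 Comparison with Reported Experiments

We run no new experiments. With uniform marginals $\gamma=L/B$, an isotropic release has $w_b=\gamma C^2$. Its dense counterpart in Theorem 5.3(i) has radius $C\sqrt\gamma$. This suggests aligning the FedEASE sweeps over $C$ and $\gamma$ by the product $\gamma C^2$.

Table 1: Final accuracy (%), taken from Tables A2 and A3 of Anonymous (2027).

| $\gamma C^2$ | $(\gamma,C)$ | CIFAR-10, $\sigma=0.5$ | CIFAR-10, $\sigma=1$ | SVHN, $\sigma=0.5$ | SVHN, $\sigma=1$ |
|---|---|---|---|---|---|
| 0.05 | (0.05, 1) | 51.22 | 39.70 | 72.72 | 75.27 |
| 0.05 | (0.20, 0.5) | 51.06 | 39.58 | 79.10 | 78.05 |
| 0.40 | (0.40, 1) | 44.36 | 18.52 | 82.69 | 58.72 |
| 0.45 | (0.20, 1.5) | 39.81 | 16.41 | 80.30 | 56.95 |
| 0.50 | (0.50, 1) | 39.45 | 16.17 | 80.05 | 58.20 |

At $\gamma C^2=0.05$, a fourfold change in release dimension moves CIFAR-10 accuracy by less than 0.2 percentage points. On SVHN, the denser release is better.

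This is a consistency check only. The reported marginals are not exactly uniform, and our dense encoder is not plain clipping. It does suggest testing a dense baseline at radius $\sqrt{0.2}\approx0.45$, since the reported baselines use radius $1$.

## 7 Conclusion

After clipping, the joint law of a shared support is worth a factor $\kappa_L^2$ in noise in the worst case. Ordered rounding with clip aware correction attains the minimax unbiased radius and the best efficient approximation ratio. The results assume a public support, a norm bound on every message, and a decoder that rescales fixed blocks. Hidden supports and decoders that mix blocks lie outside the model.

## REFERENCES

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

Anonymous. Allocate before you perturb: Adaptive shared release spaces for client-level differentially private federated learning. ICLR submission, 2027.

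P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

H. Asi, V. Feldman, H. Keller, G. Rothblum, and K. Talwar. PREAMBLE: Private and efficient aggregation via block sparse vectors. *NeurIPS*, 2025.

M. Aumüller, C. Lebeda, B. Nelson, and R. Pagh. PLAN: Variance-aware private mean estimation. arXiv:2306.08745, 2023.

S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

P. Brändén and J. Jonasson. Negative dependence in sampling. *Scandinavian Journal of Statistics*, 2012.

C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

W.-N. Chen, D. Song, A. Özgür, and P. Kairouz. Privacy amplification via compression. *NeurIPS*, 2023.

J. Chuzhoy, D. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980, 2017.

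J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

B. Elesedy and M. Hutter. U-Clip: On-average unbiased stochastic gradient clipping. Preprint, 2023.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 2002.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

R. Hu, Y. Guo, and Y. Gong. Federated learning with sparsified model perturbation. *IEEE Transactions on Mobile Computing*, 2024.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

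E. Husić, Z. K. Koh, G. Loho, and L. Végh. On the correlation gap of matroids. arXiv:2209.09896, 2022.

W. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability*, 1989.

H. B. McMahan, D. Ramage, K. Talwar, and L. Zhang. Learning differentially private recurrent language models. *ICLR*, 2018.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

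P. Zhao et al. Robust estimation of sparse numerical vectors under local differential privacy. arXiv:2607.27815, 2026.

## A Overview of the Encoder

The client rehearses error feedback on privately simulated supports, then applies a random iterate to the real support. A final step cancels the remaining bias. It suffices to encode the vector of block norms and restore each block's direction afterwards, so blocks are scalars here.

**Algorithm 1** Exactly unbiased encoder

Input: update $x$, marginals $\pi$, public support $S$, radius $C\ge R(x)$, slack $\varepsilon$.

1. Set $n=\lceil64L/(\varepsilon\min_b\pi_b)^2\rceil$ and $\theta^0=0$.
2. For $j=0,\dots,n-1$, privately draw $S_j$ by ordered rounding. Set $\theta^{j+1}=\theta^j+x-\operatorname{Clip}_C(\theta^j_{S_j})$.
3. Draw $I$ uniformly from $\{0,\dots,n-1\}$. Set $F^0=\operatorname{Clip}_C(\theta^I_S)$.
4. For each block, draw $\widehat r_b\in\{\pm8C/\sqrt n\}$ with mean $x_b-\mathbb EF^0_b$, independently of $S$, as in Appendix B.4.
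5. Return $F^0+\Pi^{-1}\widehat r_S$.

## B Theoretical Proofs

We repeatedly use the identity

$$\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ys})\,y^{-3/2}\,dy,\qquad s\ge0.\tag{11}$$

For nonnegative $X$ and $Y$, it gives $\mathbb E\sqrt X\ge\mathbb E\sqrt Y$ whenever $\mathbb Ee^{-yX}\le\mathbb Ee^{-yY}$ for all $y>0$.

### B.1 Necessary Conditions on a Mean Map

**Lemma B.1.** *Every shared release satisfies, for every $x$,*

$$\sum_b\frac{\|\mu(x)_b\|^2}{w_b}\le1,\qquad\|\mu(x)_b\|^2\le\pi_bw_b.\tag{12}$$

*Proof.* Cauchy–Schwarz gives $\|\mu(x)_b\|^2\le w_b\,\mathbb E[\mathbf 1\{b\in S\}\|f(x)_b\|^2]$. These expectations sum to at most one, and the $b$th is at most $\pi_b$. □

### B.2 A Sharp Norm Inequality for Ordered Rounding

The first lemma also follows from the stability theory in Brändén & Jonasson (2012). We give a direct proof.

**Lemma B.2.** *Under ordered rounding, for all $z\in[0,\infty)^B$,*

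$$\mathbb E\prod_{b\in S}z_b\le\Big(\frac1L\sum_b\pi_bz_b\Big)^L.$$

*Proof.* Induct on $B$, reading both sides as $1$ when $L=0$. An entry equal to $0$ can be deleted. An entry equal to $1$ can be factored out, after which induction and AM–GM apply. So assume all entries are fractional.

The first step settles one of blocks $1,2$ and leaves mass $r$ on the other, the survivor. The rest of the process is ordered rounding of $(r,\pi_3,\dots,\pi_B)$, whichever block survives. Its generating function in the survivor's variable is $G(s)=As+A'$, with $A,A'\ge0$.

If $\pi_1+\pi_2\le1$, then $r=\pi_1+\pi_2$ and block $1$ survives with probability $\pi_1/r$. The expectation is $G((\pi_1z_1+\pi_2z_2)/r)$, and induction applies.

Otherwise $r=\pi_1+\pi_2-1$. Block $1$ is selected outright with some probability $\alpha$, and block $2$ with probability $1-\alpha$. Put $y=\alpha z_1+(1-\alpha)z_2$ and $y'=\alpha z_2+(1-\alpha)z_1$. Then

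$$\mathbb E\prod_{b\in S}z_b=Az_1z_2+A'y\overset{(1)}\le y\,G(y')\overset{(2)}\le\Big(\frac{y+ry'+\sum_{b\ge3}\pi_bz_b}{L}\Big)^L,$$

where (1) uses $yy'-z_1z_2=\alpha(1-\alpha)(z_1-z_2)^2\ge0$; and (2) uses induction and AM–GM. Preservation of means gives $y+ry'=\pi_1z_1+\pi_2z_2$. □

**Lemma B.3.** *Under ordered rounding, $\langle\theta,x\rangle\le R(x)\,\mathbb E\|\theta_S\|$ for all $\theta,x\in\mathbb R^d$.*

*Proof.* Assume $x\neq0$. Put $v_b=\|\theta_b\|$ and $u_b=\|x_b\|/(M\pi_b)\in[0,1]$, so that $\sum_b\pi_bu_b^2=\lambda$.

Draw $L$ independent pairs $(\xi_j,\tau_j)$. For each $b$ with $u_b>0$, assign probability $\pi_bu_b^2/L$ to the value $(1,v_b/u_b)$. Assign the remaining probability $1-\lambda/L$ to $(0,0)$. For $y>0$,

$$\begin{aligned}\mathbb Ee^{-y\|\theta_S\|^2}&\overset{(1)}\le\Big(1-\sum_b\frac{\pi_b}L\big(1-e^{-yv_b^2}\big)\Big)^L\\&\overset{(2)}\le\Big(1-\sum_{b:u_b>0}\frac{\pi_bu_b^2}L\big(1-e^{-yv_b^2/u_b^2}\big)\Big)^L=\mathbb Ee^{-y\|\tau\|^2},\end{aligned}$$

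where (1) is Lemma B.2; and (2) uses concavity of $s\mapsto1-e^{-s}$ with $u_b^2\le1$. Therefore,

$$\mathbb E\|\theta_S\|\overset{(3)}\ge\mathbb E\|\tau\|\overset{(4)}\ge\mathbb E\frac{\sum_j\tau_j}{\sqrt{\sum_j\xi_j}}\overset{(5)}=\psi_L(\lambda)\sum_b\pi_bu_bv_b\overset{(6)}\ge\frac{\psi_L(\lambda)}M\langle\theta,x\rangle,$$

where (3) uses Eq. (11); (4) is Cauchy–Schwarz over the indices with $\xi_j=1$; (5) uses independence, the fact that $\tau_j>0$ forces $\xi_j=1$, and $L\,\mathbb E\tau_1=\sum_b\pi_bu_bv_b$; and (6) is Cauchy–Schwarz within each block. □

### B.3 Proof of Theorem 5.1

**Necessity.** Apply Lemma B.1 with $a=C\mathbf 1_S$ and $w_b=C^2\pi_b$.

**Existence.** The means of random vectors supported on $S$ with norm at most $C$ form a compact convex set. Its support function is $\theta\mapsto C\,\mathbb E\|\theta_S\|$. By Lemma B.3 and separation, this set contains $x$ when $C=R(x)$.

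**Bounds on the radius.** Jensen's inequality gives $\psi_L(\lambda)\ge(1+\lambda-\lambda/L)^{-1/2}$. This is the second bound in Eq. (8).

If $\lambda\le1$, the first bound holds because $\psi_L$ is nonincreasing. If $\lambda>1$, then $\lambda(1-e^{-y/\lambda})\ge1-e^{-y}$. So the Laplace transform of $\operatorname{Bin}(L,\lambda/L)/\lambda$ is at most that of $\operatorname{Bin}(L,1/L)$. Equation (11) gives $\sqrt\lambda\,\psi_L(\lambda)\ge\psi_L(1)$, that is, $R\le\kappa_LV$.

Likewise, $(1-(1-e^{-y})/L)^L\le\exp(-(1-e^{-y}))$ gives $\kappa_L\le\kappa$.

**Form of the encoder.** Let $C>R$. Define $\phi(s)=s^2/2$ for $s\le C$, and $\phi(s)=Cs-C^2/2$ otherwise. Since $\phi(s)\ge Cs-C^2/2$, Lemma B.3 gives

$$\Psi(\theta):=\mathbb E\phi(\|\theta_S\|)-\langle\theta,x\rangle\ge(C-R)\,\mathbb E\|\theta_S\|-C^2/2.$$

All marginals are positive, so $\mathbb E\|\theta_S\|$ is a norm and $\Psi$ attains its minimum. At a minimizer, $0=\nabla\Psi=\mathbb E\operatorname{Clip}_C(\theta_S)-x$. This is Eq. (6).

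Let $F'$ be another encoder for $x$ of radius $C$. Clipping is projection onto the ball, so $\|F-\theta_S\|^2\le\|F'-\theta_S\|^2$. Expand and take expectations. Both cross terms equal $-2\langle\theta,x\rangle$, which leaves $\mathbb E\|F\|^2\le\mathbb E\|F'\|^2$.

**Sharpness.** Let $t=\lfloor\lambda B/L\rfloor$, and fix a unit vector $e_b$ in each block. For a $t$-set $J$, put $e_J=\sum_{b\in J}e_b$ and $x=(ML/B)e_J$. Then $M(x)=M$ and $\lambda(x)=tL/B\to\lambda$. An encoder of radius $C$ satisfies

$$MtL/B=\mathbb E\langle e_J,F\rangle\le C\,\mathbb E\sqrt{|S\cap J|}.$$

For uniformly random $J$, the count $|S\cap J|$ is hypergeometric, whatever the sampler. It is bounded by $L$ and converges in law to $\operatorname{Bin}(L,\lambda/L)$. Hence some $J$ has $\mathbb E\sqrt{|S\cap J|}\le\lambda\psi_L(\lambda)+o(1)$. For that $J$, we get $C\ge M/\psi_L(\lambda)-o(1)=R(x)-o(1)$. □

### B.4 Proof of Proposition 5.2

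Assume $x\ne0$. Theorem 5.1 gives $\|x\|\le C$, so each increment in Step 2 has norm at most $2C$. By Lemma B.3, every fixed $\theta$ satisfies

$$\mathbb E\langle\theta,x-\operatorname{Clip}_C(\theta_S)\rangle\le\mathbb E\big[C\|\theta_S\|-\min\{\|\theta_S\|^2,C\|\theta_S\|\}\big]\le C^2/4.$$

Thus $\mathbb E\|\theta^n\|^2\le4.5\,nC^2$. The pairs $(\theta^j,S)$ and $(\theta^j,S_j)$ have the same law. Telescoping gives

$$r:=x-\mathbb EF^0=\mathbb E\theta^n/n,\qquad\|r\|\le3C/\sqrt n.$$

Step 4 composes Bernoulli factories, as in Nacu & Peres (2005). We use the following result of Huber (2016). Suppose $A>1$ and $\delta>0$ are known, and a coin has unknown bias $p$ with $Ap\le1-\delta$. Then a coin of bias $Ap$ can be sampled exactly with at most $9.5A/\delta$ expected flips.

Put $\eta=1/\sqrt n\le1/8$. Rerun Steps 2–3 with a fresh private support, and flip a coin of bias $\frac12+(x_b-F_b^0)/(4C)$. Overall this coin has bias $p=\frac12+r_b/(4C)$, and $|p-\frac12|\le\eta$.

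One factory produces bias $q=p/(\frac12+2\eta)\le1-\eta$. A second, applied to the complement of that coin, produces a bit $\zeta$ of bias

$$(1-q)\,\frac{\frac12+2\eta}{4\eta}=\frac12-\frac{r_b}{16C\eta}\le\frac34.$$

Then $\widehat r_b=8C\eta(1-2\zeta)$ has mean $r_b$ and uses $O(n)$ expected reruns. The output of Algorithm 1 has mean $x$. Its norm is at most $C+8C\eta\sqrt L/\min_b\pi_b\le(1+\varepsilon)C$. □

### B.5 Proof of Theorem 5.3

**Dense simulation.** Take $a_b=\sqrt{w_b}$ and $f(x)_b=\mu(x)_b/\sqrt{w_b}$. Lemma B.1 gives $\|f(x)\|\le1$. The covariance of this release is block diagonal, with blocks $(2\sigma/K)^2w_bI$. In the original release, $z$ is centered and independent of the other variables. Its covariance is therefore the same matrix plus the covariance of $a\circ K^{-1}\sum_if(c_i)$.

**Simulation by rounding.** Put $x'_b=\mu(x)_b\sqrt{\pi_b/w_b}$. Equation (12) says that $V(x')\le1$ and $M(x')\le1$. By Theorem 5.1, $x'$ has an encoder $F$ of radius $\kappa_L$. Take $f(x)=F/\kappa_L$, and $a_b=\kappa_L\sqrt{w_b/\pi_b}$ on $S$. The mean is $\mu(x)$ and the profile is $\kappa_L^2w$. If $w_b=C^2\pi_b$, the weights on $S$ are constant.

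**Sharpness.** Take scalar blocks. Any release with $\mu(\mathbf 1_J)=\mathbf 1_J$ satisfies

$$|J|=\mathbb E\langle\mathbf 1_J,a\circ f(\mathbf 1_J)\rangle\le\mathbb E\|a_J\|.\tag{13}$$

Let $B=tL$, and consider the law that the rule assigns to uniform marginals. Partition the blocks at random into $t$ groups of size $L$. Call $S$ *split* if it meets each group at most once. A fixed $S$ fails to be split with probability at most $\eta=\binom L2(L-1)/(B-1)$. Fix a partition for which the rule's support fails with probability at most $\eta$.

The competing release picks a uniform group $S$, with $a=t\mathbf 1_S$ and $f(x)=\operatorname{Clip}_1(x_S)$. It has uniform marginals and noise energy $Lt^2$. It is unbiased on $\mathbf 1_J$ for every set $J$ with one block per group.

Now take any release with this mean map that uses the rule's law, and draw such a $J$ uniformly. If $S$ is split, its blocks lie in $J$ independently with probability $1/L$. Conditioning on $|J\cap S|$ and applying Jensen's inequality gives

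$$\mathbb E_J\|a_J\|\le\|a\|\,\mathbb E\sqrt{|J\cap S|/L}=\frac{\|a\|}{\kappa_L\sqrt L}.$$

For any other $S$, Jensen's inequality gives $\mathbb E_J\|a_J\|\le\|a\|/\sqrt L$. Equation (13) and Cauchy–Schwarz yield $t\le(\kappa_L^{-1}+\sqrt\eta)\sqrt{\mathcal E/L}$. Hence $\mathcal E\ge(\kappa_L^2-o(1))Lt^2$ as $t\to\infty$. □

### B.6 Proof of Theorem 5.4

#### B.6.1 Approximation

By Lemma B.1 and $\sum_b\pi_b=L$, the profile of any unbiased release is feasible in Eq. (7). Conversely, the rescaled updates in Section 4.3 have $V,M\le1$. Theorem 5.1 then gives an unbiased release of energy at most $\kappa_L^2\Lambda_L$.

Lemma B.1 and the dense construction show that $\mathrm{OPT}_B$ is the value of Eq. (7) under the first constraint alone. Let $w^*$ attain it. Under the second constraint alone, Cauchy–Schwarz gives the value $H^2/L$, attained at $w'_b=H\rho_b/(L\sqrt{m_b})$. The sum $w^*+w'$ satisfies both constraints. This proves Eq. (9).

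Equation (7) is a second-order cone program and can be solved to relative accuracy $\varepsilon'$ in polynomial time. Replace $\pi_b$ by $(1-\varepsilon')\pi_b+\varepsilon'L/B$, and $w$ by $w/(1-\varepsilon')$. This preserves $V,M\le1$ and bounds the marginals below. Apply Proposition 5.2 with slack $\varepsilon'$, and multiply the weights by $1+\varepsilon'$. The total loss is $1+O(\varepsilon')$.

#### B.6.2 Hardness

**Source problem.** Given a 5-regular graph, draw an $r$-tuple $u$ of independent uniform edges. Draw $v$ by choosing a uniform endpoint of each edge. One prover sees $u$ and properly 3-colors each edge separately, so it has $t=6^r$ possible answers. The other sees $v$ and answers in $[3]^r$. They win if the projection $p_{uv}$ of the first answer equals the second. Each $p_{uv}$ is $2^r$-to-one.

For every $\zeta>0$, there is a constant $r$ for which it is NP-hard to distinguish 3-colorable graphs from graphs whose game has value at most $\zeta$. This follows from Feige et al. (2002) and Raz (1998); see Theorem 2.1 and Corollary 2.3 of Chuzhoy et al. (2017). The color symmetry used below also appears in their Theorem 2.4.

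**Construction.** The blocks are scalars indexed by pairs $(u,\alpha)$, where $\alpha$ is an answer to $u$. Let $L$ be the number of questions $u$, so $B=tL$. Fix an integer $h\ge2$.

Draw $v$, then draw $u_1,\dots,u_h$ independently from the law of $u$ given $v$. Each $u_j$ is marginally uniform. Draw a uniform function $g:[3]^r\to[h]$, and define

$$J=\bigcup_{j=1}^h\big\{(u_j,\alpha):g(p_{u_jv}(\alpha))=j\big\}.$$

The union is disjoint even if some $u_j$ coincide. Hence $|J|=\sum_j2^r|g^{-1}(j)|=t$. Let $\mathcal X$ contain $\mathbf 1_J$ for every possible outcome. For constant $h$ and $r$, it has polynomial size.

**Completeness.** Fix a proper coloring of the graph. For each of the $t$ tuples of $r$ color permutations, answer every $u$ with this coloring, permuted coordinatewise. The answers form a support of size $L$. Exactly one permutation maps a given proper edge coloring to another, so these $t$ supports partition the blocks.

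Within one support, the answers to $u_1,\dots,u_h$ project to the same $c\in[3]^r$. Thus the support meets $J$ in exactly one block, the one with $j=g(c)$. Sample these supports uniformly. Then $\|\Pi^{-1}(\mathbf 1_J)_S\|=t$ always. Equation (3) with $C=t$ is unbiased and has $\mathcal E=Lt^2$.

**Soundness.** Suppose the game has value at most $\zeta$. Fix weights $a$ with at most $L$ nonzero entries, and put $\bar s=\|a\|^2/L$. Each term in the definition of $J$ is included with probability $1/h$, so $\mathbb E_J\|a_J\|^2=\bar s$.

Let $A_u=\{\alpha:a_{u,\alpha}>0\}$. Then $\mathbb E|A_u|\le1$. Let $G$ be the event that the sets $p_{u_jv}(A_{u_j})$ are pairwise disjoint. For every $\ell\ge1$, we claim

$$\Pr(G^c)\le\eta:=h/\ell+h^2\ell^2\zeta.\tag{14}$$

By Markov's inequality, some list exceeds size $\ell$ with probability at most $h/\ell$. For the second term, let the first prover answer uniformly from $A_u$. Let the second draw $u'$ given $v$ and project a uniform element of $A_{u'}$. Empty lists give arbitrary answers. If both lists have size at most $\ell$ and their projections meet, the provers win with probability at least $\ell^{-2}$. That event therefore has probability at most $\ell^2\zeta$. A union bound over pairs proves Eq. (14).

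Condition on $v,u_1,\dots,u_h$ satisfying $G$. Each projected label $c$ comes from one index $j(c)$. Let $s_c$ be the sum of $a_{u_{j(c)},\alpha}^2$ over answers projecting to $c$. Then $\|a_J\|^2=\sum_cs_c\mathbf 1\{g(c)=j(c)\}$, with independent indicators of mean $1/h$.

For $y>0$, put $\beta=-h\log(1-1/h)$ and $Q=\sum_j\sum_\alpha(1-e^{-ya_{u_j,\alpha}^2})$. We obtain

$$\mathbb E_ge^{-y\|a_J\|^2}=\prod_c\Big(1-\frac{1-e^{-ys_c}}h\Big)\overset{(1)}\ge\exp\Big(-\frac\beta h\sum_c(1-e^{-ys_c})\Big)\overset{(2)}\ge e^{-\beta Q/h},$$

where (1) uses $\log(1-q/h)\ge q\log(1-1/h)$ on $[0,1]$; and (2) uses subadditivity of $1-e^{-s}$. At most $L$ weights are nonzero, so concavity gives

$$\frac{\mathbb EQ}h=\frac1L\sum_b\big(1-e^{-ya_b^2}\big)\le1-e^{-y\bar s}.$$

Averaging over the questions and applying Jensen's inequality,

$$\mathbb E\big[\mathbf 1_G\big(1-e^{-y\|a_J\|^2}\big)\big]\le1-e^{-\beta\mathbb EQ/h}\le1-\exp\big(-\beta(1-e^{-y\bar s})\big).$$

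The last exponential is the Laplace transform of $\bar s\operatorname{Poi}(\beta)$. Integrate using Eq. (11), and bound the contribution of $G^c$ by Cauchy–Schwarz:

$$\mathbb E_J\|a_J\|\le\Big(\mathbb E\sqrt{\operatorname{Poi}(\beta)}+\sqrt\eta\Big)\frac{\|a\|}{\sqrt L}.$$

This holds for every realization of the weights. By Eq. (13) and $\mathbb E\|a\|\le\sqrt{\mathcal E}$, every release that is unbiased on $\mathcal X$ has

$$\mathcal E\ge Lt^2\Big(\mathbb E\sqrt{\operatorname{Poi}(\beta)}+\sqrt\eta\Big)^{-2}.$$

Choose $h$ large so that $\beta$ is close to $1$. Then choose $\ell$ large and $\zeta$ small so that $\eta$ is close to $0$. These constants depend only on $\varepsilon$, and give $\mathrm{OPT}_L\ge(\kappa^2-\varepsilon)Lt^2$. □

### B.7 Proof of Proposition 5.5

Unbiasedness forces all marginals to be positive. Clipping only shrinks the nonnegative vector $\Pi^{-1}x_S$, so Eq. (3) is unbiased only if clipping almost surely never acts. By Cauchy–Schwarz,

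$$\mathbb E\sum_{b\in S}\pi_b^{-2}=\sum_b\pi_b^{-1}\ge B^2/L=L^3.$$

Some support $S_0$ of positive probability has $\sum_{b\in S_0}\pi_b^{-2}\ge L^3$. The update $\mathbf 1_{S_0}\in\mathcal X$ then forces $C^2\ge L^3$, so $\mathcal E=LC^2\ge L^4$.

With uniform marginals, every $x\in\mathcal X$ has $V=M=L$. Theorem 5.1 permits $C=\kappa_LL$. □

### B.8 Proof of Corollary 5.6

Condition on the history and all current updates. The support is independent of the updates given the history. Since $R$ is homogeneous, $R(\widehat c_i)\le C_t$. An encoder $F_i$ of least second moment exists: averaging out private coins cannot increase this moment, and deterministic encoders form a compact set. Comparison with the encoder of radius $R(\widehat c_i)$ gives $\mathbb E\|F_i\|^2\le R(\widehat c_i)^2$.

Put $U_i=\Pi^{-1}(\widehat c_i)_S$ and $D_i=F_i-U_i$. The vector $D_i$ is centered and supported on $S$. Hence $\mathbb E\langle D_i,\theta_S\rangle=\langle\mathbb ED_i,\theta\rangle=0$ for every fixed $\theta$. In particular, $D_i$ is orthogonal in expectation to every $U_j$. Equation (8) now gives

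$$\mathbb E\|D_i\|^2=\mathbb E\|F_i\|^2-V(\widehat c_i)^2\le M(\widehat c_i)^2.$$

For $s=K^{-1}\sum_iF_i-\widehat c$, orthogonality and convexity give

$$\mathbb E\|s\|^2\le\sum_b\Big(\frac1{\pi_b}-1\Big)\|\widehat c_b\|^2+\frac1K\sum_iM(\widehat c_i)^2.$$

Let $c=K^{-1}\sum_ic_i$ and $r=\widehat c-c$. The applied update is $c+s+r$ plus the original Gaussian noise. Here $s$ is conditionally centered, $\mathbb E_t\|s\|^2=:\Phi_t^2$, and $\|r\|\le\Gamma_t$. These are the only properties of the encoder used in Eqs. (54)–(58) of Anonymous (2027). That descent argument therefore applies with Eq. (10). □
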